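# Dynamic gNodeB Sleep Control with Memoryless Traffic: Near-Optimality of the Index Policy for Independent Cells and PSPACE-Hardness for Dependent Cells

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a cluster of $M$ gNodeBs (gNBs) in which at most $K$ may sleep, waking a gNB costs energy, and the load vector is i.i.d. over time. Shen, Shao, Cao and Lu proposed a Whittle index policy for this problem and supported it by simulation. This paper proves a guarantee for that policy and shows where such guarantees end.

Suppose that the cells are independent and that each has a positive probability of a load at which sleeping saves nothing. Then the average cost of the unmodified policy exceeds the optimum by at most $63B\sqrt{M\ln(eM)}$, where $B$ bounds the saving of one gNB in one time segment. The cells may all have different load distributions, and no attractor, non-degeneracy or mixing-time condition is needed. The exponent $1/2$ cannot be improved by any per-cell index that is monotone in the load, with ties broken by cell number.

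If the cells may be dependent, then for every $\zeta\in(0,1)$ it is PSPACE-hard to approximate the optimal cost within $M^{1-\zeta}$, even with a linear cost and fixed power parameters. Polynomial-size controllers cannot always attain that gap unless PSPACE = MA.

## I. Introduction

### A. Background

A radio access network saves energy by turning off lightly loaded gNBs and handing their users to a macro station. The macro station can cover only some of the cells, and turning a gNB back on has a cost. The decisions are therefore coupled across cells and across time.

Shen et al. [1] modeled this as a Markov decision process whose size is exponential in the number $M$ of cells. They proved indexability in the sense of Whittle [2] and found the resulting index policy close to optimal in simulations with four cells. They gave no performance guarantee.

Two questions follow. Does the policy stay close to optimal in a large cluster whose cells all differ? And since nearby cells often become busy together, can the independence between cells assumed in [1] be dropped, perhaps with a more elaborate controller?

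### B. Prior arts

The general optimality theorems for Whittle's policy treat identical arms, or a fixed number of classes, under a global attractor condition [3]–[5]. Without that condition the policy can fail [3]. Other policies avoid it [6]. For fully heterogeneous arms, the ID policy [7] and the LP-update policy [8] have gap bounds of order $\sqrt M$, with constants that depend on mixing or ergodicity parameters. The smaller gaps in [5], [9] need identical arms, non-degeneracy and stability. None of these results bounds the policy of [1] uniformly over heterogeneous clusters.

With switching costs, no index is exactly optimal even for classical bandits [10]. A modified index gives a 2-approximation for monotone bandits [11].

General restless bandits are PSPACE-hard [12], but that proof uses arms with large controlled state spaces. The PSPACE-hardness proof for multistage stochastic programming in [13] lets the decisions influence the probabilities. In sleep control, a cell remembers one bit and the traffic is exogenous.

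For correlated data, recursive gradient methods solve packing and convex problems to per-stage accuracy $\delta$ in time $\exp(\mathrm{poly}(1/\delta))$ [14], [15]. The method of [16] for i.i.d. metrical task systems scales with the number of configurations, which is exponential here.

### C. Contributions

Throughout, the load vector is i.i.d. over time, and each cell has a positive probability of a load at which sleeping saves nothing. Both properties hold in the model of [1].

1. For independent cells, the policy of [1] is within $63B\sqrt{M\ln(eM)}$ of optimal (Theorem 2). This holds for every $K$, every non-decreasing cost function, and all load distributions with finite expected costs.
2. Every per-cell index rule that is monotone in the load and breaks ties by cell number loses order $B\sqrt M$ on some cluster of independent cells (Theorem 7).
3. For dependent cells with an explicitly listed joint distribution, approximation within $M^{1-\zeta}$ is PSPACE-hard. Unless PSPACE = MA, polynomial-size controllers cannot always attain this gap, however long they are trained (Theorem 8).

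The first proof compares the cluster with virtual cells that face constant prices. Virtual arms appear in [6], and comparison with all constant levels is modeled on Kruzhkov's entropy method [17]. The step that removes the mixing time is Lemma 5.

The hardness proof starts from the protocol of Shamir and A. Shen [18], [19]. Interactive proofs were used for the inapproximability of stochastic problems in [20], and verifiers with little memory were studied in [21]. Our work is to execute such a protocol with one-bit cells, one cardinality constraint and no external clock.

Section II gives the model, Sections III–V prove the three results, and Section VI lists what remains open.

**Notations.** We write $y^+=\max\{y,0\}$ and $\Delta X^t=X^t-X^{t-1}$. The indicator of an event $E$ is $1_E$ or $1\{E\}$. Cell and time labels are omitted when they are clear.

## II. System Model

### A. Problem formulation

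Let $1\le K\le M$. At the start of segment $t$, the controller observes the load vector $\mathbf n^t=(n_1^t,\dots,n_M^t)$, where $n_m^t\ge0$ is the anticipated number of users in cell $m$. The vectors $\mathbf n^t$ are i.i.d. over $t$. The cells are *independent* if the entries of $\mathbf n^t$ are mutually independent. In [1], they are independent shifted mixed Poisson variables.

The controller chooses $\mathbf x^t\in\{0,1\}^M$ with $\sum_m x_m^t\le K$, where $x_m^t=1$ means OFF. All gNBs start ON.

**Definition 1 (Immediate cost).** Let $f$ be non-decreasing, and let the power parameters be nonnegative with $\mathcal P_e>\mathcal P_d$. In segment $t$, cell $m$ costs
$$
\begin{cases}
f(n_m^t\mathcal P_e), & x_m^t=1,\\
f(\mathcal P_{\rm static}+\mathcal P_{\rm switch}\,x_m^{t-1}+n_m^t\mathcal P_d), & x_m^t=0.
\end{cases}
$$

These costs are assumed to have finite means. Policies may be randomized and history dependent. Let $\overline C_\pi$ be the limit superior of the expected average cluster cost under $\pi$, and let $\overline C^*=\inf_\pi\overline C_\pi$. The *gap* of $\pi$ is $\overline C_\pi-\overline C^*$.

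### B. Savings

Choosing OFF instead of ON saves $\alpha_m^t$ if the gNB was ON and $\beta_m^t\ge\alpha_m^t$ if it was OFF, where
$$
\begin{aligned}
\alpha_m^t&=f(\mathcal P_{\rm static}+n_m^t\mathcal P_d)-f(n_m^t\mathcal P_e),\\
\beta_m^t&=f(\mathcal P_{\rm static}+\mathcal P_{\rm switch}+n_m^t\mathcal P_d)-f(n_m^t\mathcal P_e).
\end{aligned}
$$
Since $\mathcal P_e>\mathcal P_d$, we have $\beta_m^t\le0$ at all large loads. Hence there is a constant $B>0$, depending only on $f$ and the power parameters, with $\beta_m^t\le B$. For $f(x)=x$, take $B=\mathcal P_{\rm static}+\mathcal P_{\rm switch}$.

We assume throughout that
$$
\Pr(\beta_m^t\le0)>0\quad\text{for every }m. \tag{1}
$$
This is automatic for unbounded loads, such as those of [1]. The size of the probability enters none of our bounds.

Put $z_m^t=\alpha_m^t+x_m^{t-1}(\beta_m^t-\alpha_m^t)$ and $\kappa_m=\mathbb E[\beta_m-\alpha_m]$. Then $\overline C_\pi$ equals the average cost of keeping every gNB ON, minus
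$$
J_\pi=\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\sum_m\mathbb E\big[z_m^tx_m^t-\kappa_mx_m^{t-1}\big]. \tag{2}
$$

## III. The Index Policy

### A. The decoupled problem

The decoupled problem of [1] has one cell, which pays an extra $\epsilon$ for each OFF segment. The index of a state is the $\epsilon$ at which the two actions tie. It is computed numerically in [1], but it has a closed form. Define
$$
I_m(\theta)=\theta-\int_{-\infty}^{\theta}\Pr(\alpha_m\le y<\beta_m)\,dy. \tag{3}
$$
This function is continuous and non-decreasing, and $\theta-\kappa_m\le I_m(\theta)\le\theta$. By (1), it is strictly increasing on $[0,\infty)$. For each $\epsilon\ge0$, the equation $I_m(\theta)=\epsilon$ therefore has a unique solution $\theta_m(\epsilon)\ge\epsilon$. Set
$$
u_m(\epsilon)=\theta_m(\epsilon)-\epsilon,\qquad G_m(\epsilon)=\mathbb E(\alpha_m-\theta_m(\epsilon))^+ .
$$
The function $u_m$ is the integral in (3) at $\theta=\theta_m(\epsilon)$. It is continuous and non-decreasing. Its total increase is at most $B$, because $\theta_m(0)\ge0$ and the integrand vanishes for $y\ge B$.

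**Proposition 1 (Closed-form index).** *For $\epsilon\ge0$, the Bellman equation of the decoupled problem strictly prefers OFF when $I_m(z_m^t)>\epsilon$, strictly prefers ON when $I_m(z_m^t)<\epsilon$, and ties otherwise.*

*Proof.* We have $\mathbb E(\beta_m-\theta)^+-\mathbb E(\alpha_m-\theta)^+=\int_\theta^\infty\Pr(\alpha_m\le y<\beta_m)\,dy$, and the integral over the whole line is $\kappa_m$. Hence
$$
\mathbb E\big[(z_m^t-\theta_m(\epsilon))^+\mid x_m^{t-1}\big]-\kappa_mx_m^{t-1}=G_m(\epsilon)-u_m(\epsilon)x_m^{t-1}. \tag{4}
$$
Since $(z-\theta_m)^+=\max_{x\in\{0,1\}}(z-\epsilon-u_m)x$, this is the Bellman equation with gain $G_m$ and relative value $-u_mx$. The advantage of OFF is $z-\theta_m(\epsilon)$, which has the sign of $I_m(z)-\epsilon$. ∎

**Definition 2 (The index policy [1]).** Turn off the gNBs whose indexes $I_m(z_m^t)$ are positive and among the $K$ largest. Ties, including ties with zero, may be resolved by any stationary rule.

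Let the *price* $p^t\in[0,B]$ be the positive part of the $(K+1)$-th largest index, with $p^t=0$ if $K=M$. Then
$$
I_m(z_m^t)>p^t\Rightarrow x_m^t=1,\qquad I_m(z_m^t)<p^t\Rightarrow x_m^t=0,\qquad p^t>0\Rightarrow\sum_mx_m^t=K. \tag{5}
$$

### B. Performance for independent cells

**Theorem 2 (Performance of the index policy).** *If the cells are independent and (1) holds, then*
$$
\overline C_{\rm ind}-\overline C^*\le63\,B\sqrt{M\ln(eM)} .
$$

For $f(x)=x$ we have $\overline C^*\ge(M-K)\mathcal P_{\rm static}$. With fixed positive power parameters and $K/M$ bounded away from one, the relative excess energy is thus $O(\sqrt{\ln M/M})$, uniformly over the load distributions. The constant is not optimized, and the bound is informative only for large $M$.

Under the index policy, $\mathbf x^t$ is a finite Markov chain. Its average cost is its expected cost under some stationary distribution. We work with the corresponding stationary process, indexed by all integers $t$.

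Set $\sigma=\sqrt{M\ln(eM)}$ and $\eta=M^{-1/2}$. Call a random variable $Z$ *small* if $\Pr(Z>s)\le e^{-2s^2/M}$ for all $s\ge0$. By Hoeffding's inequality and its maximal form [22], a centered sum of at most $M$ independent $[0,1]$-valued variables is small. So are its negative and the maximum of the partial sums of either. Independence and centering may be conditional on the past.

For a small $Z$ and an arbitrary event $E$,
$$
\mathbb E[Z1_E]\le\sigma\max\{\Pr(E),\eta\}. \tag{6}
$$
Indeed, with $s_0=\frac12\sqrt{M\ln M}$, the left side is at most
$$
s_0\Pr(E)+\int_{s_0}^\infty e^{-2s^2/M}ds\le s_0\Pr(E)+\eta\sqrt{\pi M/8},
$$
and $s_0+\sqrt{\pi M/8}\le\sigma$.

We first show that the policy loses mainly by turning a gNB off at a low price and on again at a high price. For a level $\epsilon\ge0$, define
$$
\phi_m(\epsilon)=\mathbb E\big[1\{p^t\le\epsilon\}\Delta x_m^t\big]=-\mathbb E\big[1\{p^t>\epsilon\}\Delta x_m^t\big].
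$$

**Lemma 3.** $\overline C_{\rm ind}-\overline C^*\le B\sum_m\sup_{\epsilon\ge0}\phi_m(\epsilon)+4B\sigma$.

*Proof.* For $x\in\{0,1\}$ we have $zx\le\theta x+(z-\theta)^+$. With (2) and (4), this gives, for every policy $\pi$ and every fixed $\epsilon\ge0$,
$$
J_\pi\le\epsilon K+\sum_mG_m(\epsilon). \tag{7}
$$

Under the index policy, (5) gives $zx=\theta x+(z-\theta)^+$ at $\theta=\theta_m(p^t)$. Let $A(\epsilon)=\sum_m(z_m^t-\theta_m(\epsilon))^+$ and $\bar A(\epsilon)=\mathbb E[A(\epsilon)\mid\mathbf x^{t-1}]$. By (4) and (5), on every sample path,
$$
\sum_m(z_m^tx_m^t-\kappa_mx_m^{t-1})=p^tK+\sum_mG_m(p^t)+\sum_mu_m(p^t)\Delta x_m^t-(\bar A-A)(p^t).
$$
By (7), the first two terms on the right add up to at least $\sup_\pi J_\pi$. Since $\mathbb E\Delta x_m^t=0$ and $\phi_m(B)=0$,
$$
-\mathbb E[u_m(p^t)\Delta x_m^t]=\int_0^\infty\phi_m\,du_m\le B\sup_\epsilon\phi_m(\epsilon).
$$

For the last term, condition on $\mathbf x^{t-1}$. Both $A$ and $\bar A$ are continuous and non-increasing, with $\bar A(0)\le BM$ and $\bar A(B)=0$. Split $[0,B]$ into $k=\lceil\sqrt M\rceil$ intervals, on each of which $\bar A$ drops by at most $B\sqrt M$. Then $(\bar A-A)(p^t)$ is at most $B\sqrt M$ plus the maximum of $\bar A-A$ over the right endpoints.

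At each endpoint, $(\bar A-A)/B$ is small. Applying (6) to the event that this endpoint is the first maximizer, and summing, bounds the expected maximum by $B\sigma(1+k\eta)\le3B\sigma$. ∎

To bound $\phi_m(\epsilon)$, we run a virtual copy of cell $m$ that sees the same loads but faces the constant price $\epsilon$. Its action and index are
$$
R_m^t(\epsilon)=1\{W_m^t(\epsilon)>\epsilon\},\qquad
W_m^t(\epsilon)=I_m\big(\alpha_m^t+R_m^{t-1}(\epsilon)(\beta_m^t-\alpha_m^t)\big).
$$
Whenever $\beta_m^t\le0$, we get $R_m^t(\epsilon)=0$. By (1), the recursion thus defines a stationary function of the loads of cell $m$ up to time $t$. The virtual cells are independent across $m$, and $R_m^t(\epsilon)$ is non-increasing in $\epsilon$. Write $\rho_m(\epsilon)=\mathbb ER_m^t(\epsilon)$.

Define the surplus $S_m^t(\epsilon)=(x_m^t-R_m^t(\epsilon))^+$ and the deficit $D_m^t(\epsilon)=(R_m^t(\epsilon)-x_m^t)^+$. Let
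$$
\chi_m^t(\epsilon)=1-1\{I_m(\alpha_m^t)\le\epsilon<I_m(\beta_m^t)\},\qquad\delta_m(\epsilon)=\mathbb E\chi_m^t(\epsilon).
$$
So $\chi=1$ when the virtual action does not depend on the previous one. We claim that
$$
S^t\le(1-\chi^t)S^{t-1}\ \text{ if }p^t>\epsilon,\qquad D^t\le(1-\chi^t)D^{t-1}\ \text{ if }p^t\le\epsilon. \tag{8}
$$
If $p^t>\epsilon$ and $S^t=1$, then $I(z^t)\ge p^t>\epsilon\ge W^t$. This forces $x^{t-1}=1$, $R^{t-1}=0$ and $\chi^t=0$. If $p^t\le\epsilon$ and $D^t=1$, then $I(z^t)\le\epsilon<W^t$, and the argument is symmetric.

By (8), both terms of
$$
d_m(\epsilon)=\mathbb E\big[-1\{p^t>\epsilon\}\Delta S_m^t(\epsilon)\big]+\mathbb E\big[-1\{p^t\le\epsilon\}\Delta D_m^t(\epsilon)\big]
$$
have nonnegative integrands. Let $\gamma(\epsilon)=\Pr(p^t\le\epsilon<p^{t+1})$ be the rate at which the price crosses $\epsilon$ upward. By stationarity, it equals the downward rate.

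**Lemma 4.** *For every $\epsilon\ge0$ and every set $\mathcal G$ of cells,*
$$
\sum_{m\in\mathcal G}\phi_m(\epsilon)+\sum_{m\notin\mathcal G}d_m(\epsilon)\le2\sigma\max\{\gamma(\epsilon),\eta\}. \tag{9}
$$

*Proof.* Since $\mathbb E\Delta D=0$ and $S-D=x-R$,
$$
d_m(\epsilon)=\phi_m(\epsilon)+\mathbb E\big[1\{p^t>\epsilon\}\Delta R_m^t(\epsilon)\big].
$$
When $p^t>\epsilon$, exactly $K$ gNBs are OFF, so $\sum_m\Delta x_m^t\ge0$. Hence $\sum_m\phi_m(\epsilon)\le0$.

Let $Z^t=\sum_{m\notin\mathcal G}(R_m^t(\epsilon)-\rho_m(\epsilon))$. The left side of (9) is at most
$$
\mathbb E\big[1\{p^t>\epsilon\}\Delta Z^t\big]=\mathbb E\big[(1\{p^t>\epsilon\}-1\{p^{t+1}>\epsilon\})Z^t\big].
$$
Apply (6) to $Z^t$ on downward crossings and to $-Z^t$ on upward crossings. ∎

Lemma 4 handles one common level, whereas Lemma 3 gives each cell its own worst level. The next lemma treats a whole interval of levels at comparable cost. The more often the price crosses the interval, the longer the interval may be.

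**Lemma 5.** *Let $0\le a\le b$ and $\tau=\max\{\gamma(a)/2,\eta\}$, and suppose that $\Pr(a<p^t\le b)\le\tau$. If $\epsilon_m\in[a,b]$ for all $m\in\mathcal G$, then*
$$
\sum_{m\in\mathcal G}\phi_m(\epsilon_m)\le29\sigma\tau+\eta|\mathcal G| .
$$

*Proof.* See Appendix A. ∎

*Proof of Theorem 2.* Fix arbitrary levels $\epsilon_1,\dots,\epsilon_M\ge0$, and let $a_1$ be the smallest. Given $a_j$, put $\tau_j=\max\{\gamma(a_j)/2,\eta\}$. Let $b_j$ be the largest of the levels with $\Pr(a_j<p^t\le b_j)\le\tau_j$, and let $a_{j+1}$ be the next larger level, if there is one.

For every interval but the last, $\tau_j<\Pr(a_j<p^t\le a_{j+1})$. These events are disjoint and the last $\tau_j$ is at most one, so $\sum_j\tau_j\le2$. Lemma 5 gives
$$
\sum_m\phi_m(\epsilon_m)\le58\sigma+\eta M\le59\sigma .
$$
Lemma 3 completes the proof. ∎

## IV. Lower Bound for Index Rules

Both of our lower bounds use the following way to specify a cluster. It needs no independence between cells.

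**Lemma 6.** *Let $f(x)=x$, $c=\mathcal P_{\rm switch}$ and $\epsilon\ge0$. Let $\mathbf b^t$ be bounded i.i.d. vectors, and put $h_m=\mathbb E\min\{b_m^+,c\}$. Suppose the loads are chosen so that $\alpha_m^t=b_m^t+\epsilon-h_m$. With $w_m^t=b_m^t-c(1-x_m^{t-1})$, define the loss*
$$
\mathcal L^t=\epsilon\Big(K-\sum_mx_m^t\Big)+\sum_m\big[(w_m^t)^+-w_m^tx_m^t\big]\ge0. \tag{10}
$$
*Then the average cost of every policy is its average loss plus an explicit constant that does not depend on the policy.*

*Proof.* Here $\kappa_m=c$ and $z_m^t=w_m^t+c+\epsilon-h_m$. Also $\mathbb E(w_m^t)^+=\mathbb E(b_m-c)^++h_m\mathbb Ex_m^{t-1}$. The expected saving in segment $t$ is therefore
$$
\epsilon K+\sum_m\mathbb E(b_m-c)^+-\mathbb E\mathcal L^t+\sum_m(c-h_m)\mathbb E\Delta x_m^t .
$$
The last sum telescopes over $t$. ∎

**Definition 3 (Index rule).** An index rule gives each cell a number that depends only on its own cost parameters, load distribution, previous action and current load. The number is non-increasing in the current load. The rule turns off the gNBs whose numbers are positive and among the $K$ largest, breaking ties by cell number.

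For $f(x)=x$, the index of Section III defines such a rule.

**Theorem 7 (Lower bound).** *For every index rule and every even $K\ge16$, there is a cluster of $M\le5K$ independent cells, with $f(x)=x$ and satisfying (1), on which the gap of the rule is at least $B\sqrt K/32$.*

*Proof.* See Appendix B. ∎

## V. Dependent Cells

We now allow the loads within one segment to be dependent. A *controller* is a randomized Boolean circuit that maps its memory, the previous action and the current loads to an action and a new memory. It may be designed separately for each cluster.

**Theorem 8 (Hardness for dependent cells).** *Fix $\zeta\in(0,1)$, $f(x)=x$, and the values $(\mathcal P_{\rm static},\mathcal P_{\rm switch},\mathcal P_d,\mathcal P_e)=(85,40,1,5)$ of [1, Table I]. Consider clusters satisfying (1) whose load vector takes at most $M^\zeta$ values in $[6,42]^M$. These values and their probabilities are rational and are listed in the input.*

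1. *It is PSPACE-hard to approximate $\overline C^*$ within additive error $M^{1-\zeta}$.*
2. *If every such cluster has a controller of size polynomial in the input length with gap at most $M^{1-\zeta}$, then PSPACE = MA.*

The equality in the second part would collapse the polynomial hierarchy. The first part shows that, unless P = PSPACE, per-cell accuracy $\delta$ cannot be obtained in time polynomial in the input length and $1/\delta$.

### A. A random flow problem

**Definition 4 (Random flow network).** The network has nodes $1,\dots,V$ and a sink $V+1$. Each arc $e$ goes from a lower to a higher node and has a cost $k_e\in\{0,1\}$. Parallel arcs are allowed. Node $v\le V$ has an integer supply $s_v\ge0$ and a random set $A_v$ of available outgoing arcs. The sets $A_v$ are independent, with explicitly listed distributions.

A *causal flow* assigns a value $y_e\in[0,1]$ to each arc. For $e$ leaving $v$, this value is a function of $A_1,\dots,A_v$ and an independent random seed, and it is zero unless $e\in A_v$. The cost of the flow is
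$$
\mathrm{cost}(y)=\sum_ek_ey_e+\sum_{v\le V}\Big|s_v+\sum_{e\text{ into }v}y_e-\sum_{e\text{ out of }v}y_e\Big|. \tag{11}
$$

**Proposition 9.** *From a quantified Boolean formula $\Phi$ one can construct in polynomial time a random flow network and an integer $L$, with $L$ and all supplies polynomially bounded, such that:*

1. *If $\Phi$ is true, some $\{0,1\}$-valued causal flow always has cost zero.*
2. *If $\Phi$ is false, every causal flow has expected cost at least $1/(8L)$.*

*Proof.* See Appendix C. ∎

The second part covers fractional flows. This will let us replace each arc by many identical cells.

### B. From flows to sleep control

The network must be processed in order, but i.i.d. loads supply no clock. We record the current node in the identity of a group of sleeping gNBs.

*Proof of Theorem 8.* Take the network of Proposition 9. Define
$$
\bar s_v=\sum_{j\le v}s_j,\qquad \ell_v=\sum_{j=v}^V\big(s_j+\mathrm{indeg}(j)\big),\qquad \Omega=2\sum_{v\le V}\bar s_v,
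$$
$$
\Gamma=4V,\qquad \nu=\frac1{16LV^2(\Omega+1)} .
$$

*The cluster.* Let $N$ be a positive integer, to be chosen later. Each arc has a group of $N$ cells. Each node $v$ has a *carrier* $\mathcal C_v$ of $N\ell_v$ cells, and $\mathcal C_{V+1}$ is empty. Set $K=N\ell_1$.

Choose the unit of cost so that $\mathcal P_{\rm switch}=2\Gamma$, and use Lemma 6 with $\epsilon=\Gamma$. In each segment, a cell has one of three roles.

| Role | $b_m^t$ | Loss in (10) |
|---|---|---|
| Released | $-3\Gamma$ | at least $\Gamma$ if OFF |
| Frozen | $\Gamma$ | $\Gamma$ if it changes state |
| Open with fee $F\in[0,\Gamma)$ | $2\Gamma-F$ | $F$ for going OFF, at least $\Gamma$ for going ON |

All other choices lose nothing. Each unused one of the $K$ places loses $\Gamma$. A *violation* is an unused place or a choice in the table that loses at least $\Gamma$.

The roles are set by a pattern drawn independently in each segment.

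- The *reset* has probability $\nu$. The carrier $\mathcal C_1$ is open with fee zero, and all other cells are released.
- Pattern $(v,A)$ has probability $(1-\nu)\Pr(A_v=A)/V$. The carrier $\mathcal C_v$ is released. The carrier $\mathcal C_{v+1}$ and the arcs into $v$ are open with fee zero. Each arc $e=(v,v')\in A$ is open with fee $F_e=2(v'-v)+k_e$. All other cells are frozen.

Since $0\le h_m\le2\Gamma$, we have $-4\Gamma\le\alpha_m\le3\Gamma$. In the original units, the loads $n_m=(85-\alpha_m)/4$ thus lie in $[6.25,41.25]$. Every cell is released in some pattern, and there $\beta_m=-h_m\le0$, so (1) holds. The loads reveal the pattern.

An *epoch* runs from a reset to just before the next reset. A pointer is set to $1$ at the reset. When a pattern $(v,\cdot)$ occurs with the pointer at $v$, we call the segment *visit $v$* and advance the pointer. The epoch is *complete* if visit $V$ occurs. At each pointer value, a reset precedes the next visit with probability at most $\nu V$. So an epoch is complete with probability at least $1-\nu V^2$.

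*Suppose that $\Phi$ is true.* At a reset, make exactly $\mathcal C_1$ OFF. At visit $v$, turn $\mathcal C_v$ ON, and make the following groups OFF: $\mathcal C_{v+1}$, all arcs into $v$, and the arcs used at $v$ by the zero-cost flow. Change nothing in other segments.

Flow conservation and $\ell_v-\ell_{v+1}=s_v+\mathrm{indeg}(v)$ keep exactly $K$ cells OFF. A pattern $(v,\cdot)$ that is not a visit releases only cells that are already ON. Hence there are no violations.

For any flow $y$, let $Y_v$ be its total on the arcs from $\{1,\dots,v\}$ to higher nodes. Then
$$
\sum_eF_ey_e=2\sum_{v\le V}Y_v+\sum_ek_ey_e . \tag{12}
$$
For the zero-cost flow, $Y_v=\bar s_v$. Each epoch therefore loses at most $N\Omega$, and the average loss is at most $\nu N\Omega$.

*Suppose that $\Phi$ is false.* Consider one epoch of an arbitrary policy. If arc $e$ is available at the visit to its tail, let $Ny_e$ be the number of its cells that go from ON to OFF at that visit. Otherwise let $y_e=0$.

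After any segment, call an OFF cell *regular* if at least one of the following holds:

- it belongs to the carrier at the pointer;
- it belongs to an arc whose head has been visited;
- it has already been counted in some $y_e$.

Let $Z$ be $K$ minus the number of regular cells. Equivalently, $Z$ counts unused places and irregular OFF cells. We claim that $Z$ never exceeds the number of violations so far in the epoch.

At the reset, every unused place and every irregular OFF cell is a violation. In a later segment that is not a visit, no regular cell is released, so each one that wakes is a violation.

After visit $v$, an irregular OFF cell is of one of three kinds. It may have been an irregular OFF cell before, and the number of these is at most the old $Z$. It may have been regular before, in which case it lies in $\mathcal C_v$ and is a violation. Or it has just gone OFF without being open, which is also a violation. Unused places are violations too, so the claim follows.

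After visit $v$, the number of regular cells is at most
$$
N\Big(\ell_{v+1}+\sum_{j\le v}\mathrm{indeg}(j)+Y_v\Big)=K-N(\bar s_v-Y_v).
$$
If a complete epoch has $H$ violations, it follows that $N(\bar s_v-Y_v)^+\le H$. Hence
$$
NY_v\ge N\bar s_v+N|Y_v-\bar s_v|-2H .
$$
The imbalance at $v$ in (11) is $(\bar s_v-Y_v)-(\bar s_{v-1}-Y_{v-1})$, with $\bar s_0=Y_0=0$. The absolute imbalances therefore sum to at most $2\sum_v|Y_v-\bar s_v|$. By (12) and $\Gamma=4V$, the epoch loses at least
$$
\Gamma H+N\sum_eF_ey_e\ge N\big(\Omega+\mathrm{cost}(y)\big).
$$

Condition on the history before the epoch and on its completion. The available sets drawn at the visits are then independent, with the laws of $A_1,\dots,A_V$. They are also independent of the patterns between visits and of the policy's coins, which we treat as the seed. So $y$ is a causal flow. By Proposition 9, from any history the expected loss of an epoch is at least
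$$
(1-\nu V^2)N\Big(\Omega+\frac1{8L}\Big)\ge N\Big(\Omega+\frac1{16L}\Big). \tag{13}
$$
Epochs start at rate $\nu$, so every policy has average loss at least $\nu N(\Omega+1/(16L))$.

*The size of the gap.* The number of cells is proportional to $N$. In the original units, the two cases are therefore separated by $M/Q$, where $Q$ is polynomial in $|\Phi|$ and independent of $N$. Choose a polynomially bounded $N$ for which $M^\zeta$ exceeds both $4Q$ and the number of patterns. The two cases then differ by more than $4M^{1-\zeta}$, at a threshold computable from Lemma 6. This proves the first part.

For the second part, we give an MA protocol for $\Phi$. Merlin sends a controller and a configuration, consisting of its memory and an ON/OFF vector. Arthur repeatedly simulates one epoch from that configuration, replacing any infeasible action by all ON.

If $\Phi$ is true, the assumed controller has a configuration for which $\nu$ times the expected epoch loss is at most its average loss. Indeed, the minimum over configurations cannot exceed the average. If $\Phi$ is false, (13) holds for every message. The two resulting thresholds differ by at least $3M^{1-\zeta}$.

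Epoch lengths are geometric with polynomial mean, and the loss per segment is polynomially bounded. By Chebyshev's inequality, polynomially many simulated segments distinguish the cases with probability at least $2/3$. Thus PSPACE $\subseteq$ MA, and the reverse inclusion is standard. ∎

## VI. Conclusion

For independent cells with loads that are i.i.d. over time and satisfy (1), the index policy of [1] has gap $O(B\sqrt{M\ln(eM)})$, however heterogeneous the cluster is. The exponent is optimal among the index rules of Definition 3. With arbitrary dependence between cells, polynomial-size controllers cannot guarantee any exponent below one unless PSPACE = MA.

We do not know whether the logarithm in Theorem 2 is necessary, or whether an efficient policy of another kind beats $\sqrt M$ for independent cells. Theorem 2 does not cover loads that are correlated over time. The distributions in Theorem 8 are specially constructed, so simpler forms of dependence may still be tractable.

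## Appendix A: Proof of Lemma 5

Let $E=\{a<p^t\le b\}$. We have $\gamma(a)\le2\tau$ and $\gamma(b)\le\gamma(a)+\Pr(E)\le3\tau$. The right side of (9) is therefore at most $4\sigma\tau$ at $a$ and at most $6\sigma\tau$ at $b$.

For $\epsilon\in\{a,b\}$, let $U_m(\epsilon)=1\{a<W_m^t(\epsilon)\le b\}$. Stationarity gives $\delta_m(\epsilon)\rho_m(\epsilon)=\Pr(I_m(\alpha_m)>\epsilon)$. Hence, for any two levels,
$$
\Pr\big(W_m^t(\epsilon')>\epsilon\big)=\delta_m(\epsilon)\rho_m(\epsilon)+(1-\delta_m(\epsilon))\rho_m(\epsilon').
$$
It follows that
$$
\mathbb EU_m(b)=\delta_m(a)\big(\rho_m(a)-\rho_m(b)\big),\qquad \mathbb EU_m(a)=\delta_m(b)\big(\rho_m(a)-\rho_m(b)\big).
$$
Let $\mu_m\in[0,1]$ be the smaller of these two numbers. Split $\mathcal G$ into $\mathcal G_1$, where $\delta_m(a)\le\delta_m(b)$, and the remaining set $\mathcal G_2$.

*Step 1: moving to the endpoints.* For $m\in\mathcal G_1$, write
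$$
\phi_m(\epsilon_m)=\phi_m(a)+\mathbb E\big[1\{a<p^t\le\epsilon_m\}\Delta x_m^t\big].
$$
On $E$ we have $\Delta S_m^t(b)\le U_m(b)$. Indeed, a new surplus requires $x^{t-1}\le R^{t-1}(b)$, $x^t=1$ and $R^t(b)=0$, so that $a<p^t\le I(z^t)\le W^t(b)\le b$. Therefore, on $E$,
$$
\Delta x_m^t\le U_m(b)-\Delta D_m^t(b)+\Delta R_m^t(b).
$$
Multiply by $1\{a<p^t\le\epsilon_m\}$, sum over $\mathcal G_1$, and take expectations.

- By (6), the first term contributes at most $\tau\sum_{\mathcal G_1}\mu_m+\sigma\tau$.
- By (8), the second contributes at most $\sum_{\mathcal G_1}d_m(b)$.
- For the third, order the cells by decreasing $\epsilon_m$. Those with $\epsilon_m\ge p^t$ form an initial segment. On $E$, the sum is at most the maximal partial sum of $R_m^t(b)-\rho_m(b)$ plus that of $\rho_m(b)-R_m^{t-1}(b)$. Both are small, so the contribution is at most $2\sigma\tau$.

Consequently,
$$
\sum_{\mathcal G_1}\phi_m(\epsilon_m)\le\sum_{\mathcal G_1}\big(\phi_m(a)+d_m(b)+\tau\mu_m\big)+3\sigma\tau .
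$$

For $m\in\mathcal G_2$, write $\phi_m(\epsilon_m)=\phi_m(b)-\mathbb E[1\{\epsilon_m<p^t\le b\}\Delta x_m^t]$. On $E$, a new deficit at level $a$ requires $a<W^t(a)\le I(z^t)\le p^t\le b$. So
$$
-\Delta x_m^t\le U_m(a)-\Delta S_m^t(a)-\Delta R_m^t(a).
$$
The same three estimates, with the cells ordered by increasing $\epsilon_m$, give
$$
\sum_{\mathcal G_2}\phi_m(\epsilon_m)\le\sum_{\mathcal G_2}\big(\phi_m(b)+d_m(a)+\tau\mu_m\big)+3\sigma\tau .
$$
Add the two bounds. Apply (9) at $a$ with $\mathcal G_1$ and at $b$ with $\mathcal G_2$, and use $d_m\ge0$. This gives
$$
\sum_{\mathcal G}\phi_m(\epsilon_m)\le16\sigma\tau+\tau\sum_{\mathcal G}\mu_m. \tag{14}
$$
If $\tau=\eta$, the lemma follows.

*Step 2: jumps across the interval.* Otherwise $\tau=\gamma(a)/2>\eta$. The event $F=\{p^t\le a,\ p^{t+1}>b\}$ then satisfies $\Pr(F)\ge\gamma(a)-\Pr(E)\ge\tau$.

We always have $R^t(a)-R^t(b)\le D^t(a)+S^t(b)$. On $F$, (8) also gives $D^t(a)\le D^{t-1}(a)$. Hence, on $F$,
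$$
\sum_m\min\{\delta_m(a),\delta_m(b)\}\big(R_m^t(a)-R_m^t(b)\big)\le\sum_m\delta_m(a)D_m^{t-1}(a)+\sum_m\delta_m(b)S_m^t(b).
$$
The left side is a sum of independent $[0,1]$-valued variables with mean $\sum_m\mu_m$. By (6), its integral over $F$ is at least $\Pr(F)(\sum_m\mu_m-\sigma)$.

The first sum on the right is the mean of $\sum_m\chi_m^t(a)D_m^{t-1}(a)$ given the past, and the difference between the two is small. On $F$, (8) gives $\chi_m^t(a)D_m^{t-1}(a)\le-\Delta D_m^t(a)$. The integral of the first sum over $F$ is thus at most $\sum_md_m(a)+\sigma\Pr(F)$.

The same argument in segment $t+1$ bounds the integral of the second sum by $\sum_md_m(b)+\sigma\Pr(F)$. Using (9) with the empty set, we obtain
$$
\sum_m\mu_m\le3\sigma+\frac{10\sigma\tau}{\Pr(F)}\le13\sigma .
$$
Substitution into (14) proves the lemma. ∎

## Appendix B: Proof of Theorem 7

Use Lemma 6 with $\epsilon=0$, $\mathcal P_{\rm switch}=20$, $\mathcal P_{\rm static}=12$ and $\mathcal P_e-\mathcal P_d=1$. Then $B=32$, and we must find a gap of at least $\sqrt K$. Let $\iota=2^{-8K}$, and define two types of cells.

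- A *volatile* cell has $b=22$ or $b=-10$, each with probability $1/2$.
- A *steady* cell has $b=21$ with probability $1-\iota$, and $b=-10$ otherwise.

The resulting loads are nonnegative and satisfy (1). Call a cell *light* when $b>0$ and *heavy* otherwise. A heavy cell loses at least $10$ if it is OFF. A light cell that is ON loses $2$ (volatile) or $1$ (steady), plus $20$ if it has just been woken. Other choices lose nothing. Always number the volatile cells first, so that ties between the types are resolved consistently.

First take $K$ cells of one type. The constraint is vacuous and the optimal loss is zero.

Suppose the rule does not make a volatile cell OFF exactly when it is light. With probability $1/4$, two consecutive loads lead a correct rule to a state in which this rule errs. The rule must then err in one of those two segments. Errors have frequency at least $1/8$ and cost at least $2$, so the gap is at least $K/4$.

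Suppose a light state of a steady cell has a nonpositive index. By monotonicity in the load, that cell is ON at least half of the time, and the gap is again at least $K/4$.

Since $K/4\ge\sqrt K$, we may assume that all light states have positive indexes and that heavy volatile states do not. Two cases remain.

*Case 1: a light steady cell that was OFF outranks a light volatile cell that was ON.* Take $4K$ volatile and $K$ steady cells, and let $X$ count the light volatile cells.

If all volatile cells are heavy and all steady cells are light, exactly the steady cells become OFF. This has probability at least $2^{-4K-1}$. The configuration persists until some steady cell is heavy, which has probability at most $K\iota$ per segment. The cluster therefore spends at most a fraction $K\iota2^{4K+1}$ of the time in other configurations. In this configuration the loss is at least $2X$, so the average loss is at least $4K-1$.

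Compare with the policy that leaves the steady cells ON and makes up to $K$ light volatile cells OFF, preferring those already OFF. Its average loss is at most
$$
K+2\mathbb E(X-K)^+=3K+2\mathbb E(K-X)^+\le3K+1,
$$
because $(K-X)^+\le(2K-X)^2/(4K)$. The gap is at least $K-2\ge\sqrt K$.

*Case 2: the opposite order holds.* Take $K$ volatile and $K/2$ steady cells. Let $X^t$ count the light volatile cells, and put $Y^t=(X^t-K/2)^+\le K/2$. The policy that makes up to $K$ light cells OFF, preferring those already OFF, has average loss at most $2\mathbb EY$.

Under the rule, suppose that $Y^{t-1}=0$ and that all steady cells are light at $t-1$ and $t$. All steady cells are then OFF at $t-1$. At $t$, they all rank below every light volatile cell that was ON. Hence the $Y^t$ light cells that are refused were all OFF, and each loses at least $21$.

The average loss is thus at least $\frac{21}2(1-K\iota)\mathbb EY\ge10\,\mathbb EY$. Khintchine's inequality gives $\mathbb E|X-K/2|\ge\sqrt{K/8}$, so the gap is at least $8\,\mathbb EY=4\,\mathbb E|X-K/2|\ge\sqrt{2K}$. ∎

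## Appendix C: Proof of Proposition 9

*The protocol.* We may assume that $\Phi$ is in prenex form with a CNF matrix, that each clause has at most three literals, and that each variable occurs at most three times. For the last property, replace the occurrences of a variable by new innermost existential variables, tied to the original by a cycle of implications.

We recall the protocol of [18], [19]. Start with the product of the arithmetized clauses. Eliminate the quantifiers from the inside out, linearizing every remaining variable before each elimination. This produces polynomials $g_r,\dots,g_0$, with $r$ polynomial in $|\Phi|$ and degree at most three in each variable. The polynomial $g_r$ is the clause product, and $g_0$ is the truth value of $\Phi$. Each step acts on one variable $X_{j(i)}$:
$$
g_{i-1}=\Psi_i\big(X_{j(i)},\,g_i|_{X_{j(i)}=0},\,g_i|_{X_{j(i)}=1}\big),
$$
where $\Psi_i(x,a,b)$ is $ab$, $a+b-ab$ or $(1-x)a+xb$.

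Work over $\mathbb F_q$ for a prime $q\in[6r,12r]$. The verifier holds a point $\xi$, initially zero, and a claimed value $\lambda$, initially one. In round $i$, the prover sends a univariate polynomial $\hat g_i$ of degree at most three. The verifier checks that $\lambda=\Psi_i(\xi_{j(i)},\hat g_i(0),\hat g_i(1))$. A uniform public symbol $\omega_i\in\mathbb F_q$ is then drawn, and the verifier sets $\xi_{j(i)}=\omega_i$ and $\lambda=\hat g_i(\omega_i)$. At the end, it checks that $\lambda=g_r(\xi)$.

If $\Phi$ is true, sending the correct restrictions always passes. If $\Phi$ is false, the first claim is wrong. A wrong claim passes a round only with a wrong polynomial, and the next claim is then correct with probability at most $3/q$. So the verifier accepts with probability at most $3r/q\le1/2$.

*A game of polynomial size.* Let the verifier forget $\xi$ and the symbols. Whenever it needs a symbol, the prover must state it, one symbol per move, and the verifier uses the stated value. This suffices because each coordinate of $\xi$ is zero or the symbol of a known earlier round. The final product is evaluated clause by clause.

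The verifier now stores a constant number of field elements and a rejection flag. Its configurations form a layered graph of polynomial size, with $L$ layers, whose arcs are the prover's moves. Each vertex records the statement, if any, made by the move into it. The last layer consists of accepting and rejecting vertices without statements. Every other vertex has a successor.

Call a vertex *bad* if it is rejecting or records a false statement. If $\Phi$ is true, some strategy always avoids bad vertices. If $\Phi$ is false, every strategy meets one with probability at least $1/2$, since a path without bad vertices is an accepting run of the original protocol.

*The network.* List the game vertices layer by layer. Insert a *symbol node* for $\omega_i$ just before the layer entered by sending $\hat g_i$. Append a *check node* $(i,a)$ for each $i$ and each $a\in\mathbb F_q$. Costs and supplies are zero unless stated.

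- The start vertex has supply one.
- Each non-final game vertex is independently *audited* with probability $1/(2L)$. If it is not audited, its game moves are available. If it is audited, only an exit arc is available. This arc leads to $(i,a)$ if the vertex states that $\omega_i=a$, and to the sink if it states nothing.
- Each final vertex has one arc to the sink, with cost one if the vertex is rejecting.
- Symbol node $i$ has supply $q-1$ and an arc to each $(i,a)$. That arc is available exactly when $a\ne\omega_i$.
- Each check node has two arcs to the sink, with costs zero and one.

Arcs leaving final vertices and check nodes are always available.

If $\Phi$ is true, route the unit from the start vertex along the winning strategy until it is audited or finishes. Saturate the available arcs of the symbol nodes. An audited unit can enter only a check node $(i,\omega_i)$, which receives nothing else. Every check node thus receives at most one unit and can use its free arc. The cost is zero.

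*The lower bound.* Suppose that $\Phi$ is false. We define potentials $\psi_v\in[0,1]$, each determined by $A_1,\dots,A_v$.

Set $\psi=0$ at the sink, $\psi=1$ at symbol nodes, and $\psi=1\{a\ne\omega_i\}$ at $(i,a)$. At a final vertex, let $\psi$ be the cost of its arc. At an audited vertex, let $\psi$ be one if it records a false statement and zero otherwise. At any other game vertex, define recursively
$$
\psi_v=\min_{v'\text{ successor of }v}\mathbb E[\psi_{v'}\mid A_1,\dots,A_v].
$$
By backward induction, $\psi_v$ depends only on the earlier symbols and the audit at $v$. The minimizing moves therefore form a strategy that depends only on the symbols.

The value $\mathbb E\psi_{\rm start}$ is the probability that a unit following this strategy leaves the game by an audit at a false statement or through a rejecting vertex. Its intended path contains a bad vertex with probability at least $1/2$. Given the symbols, the unit reaches the first such vertex without an audit with probability at least $(1-\frac1{2L})^L\ge\frac12$. It is caught there with probability at least $1/(2L)$. Hence $\mathbb E\psi_{\rm start}\ge1/(8L)$.

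For any causal flow, bound each absolute imbalance in (11) from below by $\psi_v$ times that imbalance. This gives
$$
\mathrm{cost}(y)\ge\sum_v\psi_vs_v+\sum_{e=(v,v')}y_e\,(k_e-\psi_v+\psi_{v'}).
$$
Condition the term of an arc on the seed and on the available sets up to its tail. On every available arc, the bracket then has nonnegative mean, except on the free arcs of the check nodes. Those arcs contribute at least $-\sum_{i,a}1\{a\ne\omega_i\}=-r(q-1)$. The supplies of the symbol nodes contribute exactly $r(q-1)$. Therefore
$$
\mathbb E\,\mathrm{cost}(y)\ge\mathbb E\psi_{\rm start}\ge\frac1{8L}. \qquad∎
$$
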